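# Boundary stabilization of coupled beams with time-varying stiffness: high-frequency decoupling and generic stabilization by one actuator

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $n$ Euler–Bernoulli beams coupled through their tip masses, in the model of Cristofaro and Ferrante, when the stiffnesses depend on time. If certain Wronskians of the stiffnesses avoid $\pi\mathbb Q$ almost everywhere, the beams decouple up to a compact operator. This holds for all analytic periodic stiffnesses of which no two are proportional, however small the modulation. For periodic stiffnesses satisfying the condition, we obtain a necessary and sufficient criterion for exponential stability under velocity and shear-rate feedback.

We then consider one actuator and one sensor. For each prescribed rate, there is an open and dense set of periodic $W^{1,1}$ stiffnesses for which a finite-dimensional controller robustly stabilizes all $n$ beams in $H^3\times H^1$ at that rate. The actuator must accelerate every tip, which is also necessary, and the sensor weights are generic with suitable signs. With constant stiffnesses, robust stabilization in this space is impossible with fewer than $n$ actuators.

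## 1. Introduction

A structure with several flexible arms is modelled by fourth-order PDEs coupled through ODEs at the boundary. Boundary stabilization is well understood for one beam. Velocity feedback suffices at a free end [3], a tip body destroys exponential decay [16], and feedback of the shear rate restores it for a tip mass [5]. Dissipative chains of beams are treated in [1]. Cristofaro and Ferrante [7] extended the controller of [5] to $n$ beams with an arbitrary invertible coupling. Their gains are subject to a matrix inequality, and they left open controller design and the effect of uncertain parameters.

One difficulty behind both questions is that high modes of different beams can resonate. With constant coefficients, observing several beams through one signal leads to small divisors, and to estimates that lose derivatives for typical parameters [2, 8]. Recent results on coupled beams use structural damping [10], and the observer-based design in [11] is applied to a single beam with a tip body. The obstruction is real: by Proposition 1 below, robust stabilization of the plant of [7] requires at least $n$ actuators.

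This paper shows that the obstruction generically disappears when the stiffnesses vary in time.

- Under an explicit nonresonance condition, the evolution operator is diagonal up to a compact operator, whatever the strength of the coupling (Claim 1).
- For nonresonant periodic stiffnesses, the closed loop of [7] is exponentially stable exactly when $n$ scalar inequalities hold and finitely many Floquet multipliers are stable. Stability is then automatically robust (Theorem 1).
- For generic periodic stiffnesses and generic sensor weights of suitable signs, one actuator that accelerates every tip stabilizes any number of beams, robustly and at any prescribed rate (Theorem 2).

The idea that time dependence can help is old. It underlies vibrational control [17], damping by parametric stiffness excitation [9], moving sensors [13], and the return method [6], which is used in [18] to control several bilinear Schrödinger equations at once. Stiffness modulation has also been realized experimentally [20]. The averaging results [9, 17] concern finitely many modes. The effect found here concerns the infinite tail of the spectrum, and its size does not depend on the amplitude of the modulation. It rests on an asymptotic orthogonality property of exponentials running on different clocks (Lemma 2), which appears to be new.

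Section 2 describes the model. Section 3 contains the results and their proofs. Examples follow in Section 4 and conclusions in Section 5.

## 2. Model and setup

Consider the system

$$u_{tt}=-\Lambda(t)u_{xxxx},\qquad x\in(0,1),\tag{1}$$

$$Mu_{tt}(1,t)=Fu_{xxx}(1,t)+w(t),\qquad u(0,t)=u_x(0,t)=u_{xx}(1,t)=0.\tag{2}$$

Here $u(x,t)\in\mathbb R^n$, $M=M^T\succ0$, $F$ is invertible, and $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_n)$ has positive entries in $W^{1,1}_{\rm loc}$. In [7], $\Lambda$ is constant. Write

$$q=u(1,\cdot),\qquad \tau=u_{xxx}(1,\cdot),\qquad \Gamma=M^{-1}F,\qquad\sigma_j=\lambda_j^{1/2}.$$

Let $\mathcal V=\{\phi\in H^2(0,1):\phi(0)=\phi'(0)=0\}$. Solutions are understood in the usual weak sense: $\tau\in L^2_{\rm loc}$ and

$$\frac{d^2}{dt^2}\int_0^1u_j\phi\,dx=-\lambda_j(t)\Big(\int_0^1u_{j,xx}\phi''\,dx+\tau_j\phi(1)\Big),\qquad\phi\in\mathcal V.\tag{3}$$

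### 2.1 Two control configurations

**Full actuation.** The controller of [7] is

$$w=-Ku_t(1,t)+B^{-1}u_{xxxt}(1,t),\qquad\det B\ne0.\tag{4}$$

With $A=BM$ and the auxiliary variable $\eta=\tau-A\dot q$, the first condition in (2) becomes

$$\tau=A\dot q+\eta,\qquad\dot\eta=-BF\eta+B(K-FA)\dot q.\tag{5}$$

The state $(u,u_t,\eta)$ is continuous in $\mathcal H=\mathcal V^n\times (L^2)^n\times\mathbb R^n$, and $q\in H^1_{\rm loc}$.

**One actuator and one sensor.** For $b,c\in\mathbb R^n$, let

$$w=b\,h(t),\qquad y(t)=c^Tu_{xt}(1,t),\qquad\beta=M^{-1}b,\tag{6}$$

with a scalar input $h\in L^2_{\rm loc}$. Now $q\in H^2_{\rm loc}$, and $(u,u_t)$ is continuous in

$$\mathcal X=\{(u,v)\in (H^3)^n\times (H^1)^n:\ u(0)=u_x(0)=u_{xx}(1)=v(0)=0\}.$$

Square integrable forces keep the state in $\mathcal X$ (Lemma 1), so this is the natural space for exact controllability.

The controllers for (6) are $T$-periodic. Given disjoint intervals $J_1<J_2<J_3$ in $[0,T]$, set, for $0\le t<T$ and $p=0,1,\dots$,

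$$h(pT+t)=-k\,1_{J_2}(t)\,y(pT+t)+1_{J_3}(t)\sum_{l=1}^Lh_l(t)\int_{J_1}\gamma_l(s)\,y(pT+s)\,ds,\tag{7}$$

where $k\geq0$ and $h_l,\gamma_l$ are real $L^2$ functions. This is one gain together with $L$ integrators that are reset in each period. Such generalized samplers and holds are classical [14, 19].

### 2.2 Nonresonance and robustness

The Wronskian of $\lambda_i^{-1/4}$ and $\lambda_j^{-1/4}$ is

$$W_{ij}=\tfrac14(\lambda_i\lambda_j)^{-1/4}\frac d{dt}\log\frac{\lambda_i}{\lambda_j}.\tag{8}$$

We call $\Lambda$ **nonresonant** on an interval if, for all $i\ne j$, one has $W_{ij}(t)\notin\pi\mathbb Q$ for almost every $t$ in it. A periodic $\Lambda$ is called nonresonant if this holds on a whole period.

Let $\mathcal S_T$ be the set of $T$-periodic stiffnesses, with the $W^{1,1}(0,T)$ metric. An analytic $\Lambda\in\mathcal S_T$ is nonresonant as soon as no ratio $\lambda_i/\lambda_j$, $i\neq j$, is constant. Indeed, $W_{ij}$ then vanishes somewhere but not identically, so each of its level sets is discrete. Such stiffnesses are dense in $\mathcal S_T$.

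A closed loop is **robustly stable with rate $\delta>0$** if there are $C,\varepsilon>0$ such that the norm of the state at time $t$ is at most $Ce^{-\delta t}$ times its norm at time $0$, under all the following perturbations. The constant plant data ($M,F$, and $b,c$ if present) may change by less than $\varepsilon$. The stiffness may be replaced by any $\Lambda'$, periodic or not, with

$$\sup_{p\ge0}\|\Lambda'-\Lambda\|_{W^{1,1}(pT,(p+1)T)}<\varepsilon.$$

**Remark 1 (Mechanical interpretation).** The function $\Lambda(t)$ can describe drifting parameters or a prescribed dither of variable-stiffness arms. It does not depend on the state. The output $y$ is a weighted sum of the angular velocities of the tips.

### 2.3 Modal form

In the first configuration, let $\phi_m$ be the normalized clamped–free eigenfunctions, with $\phi_m''''=\kappa_m^4\phi_m$ and $\phi_m(1)=2$. Put $\mu_m=\kappa_m^2$ and $r_{jm}=\langle u_j,\phi_m\rangle$. Then (3) reads

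$$\ddot r_{jm}+\lambda_j\mu_m^2r_{jm}=-2\lambda_j\tau_j,\qquad\dot q_j=2\sum_{m\ge1}\dot r_{jm}.\tag{9}$$

In the second configuration, use the normalized clamped–pinned eigenfunctions

$$\psi_m=C_m\Big(\sin\kappa_m(1-x)-\frac{\sin\kappa_m}{\sinh\kappa_m}\sinh\kappa_m(1-x)\Big),\qquad\tan\kappa_m=\tanh\kappa_m,$$

together with $\psi_0=(3x^2-x^3)/2$. Define $g_m,g_m'$ by $\psi_m'''(1)=g_m\kappa_m^3$ and $\psi_m'(1)=-g_m'\kappa_m$. Both tend to $\sqrt2$, and integration by parts gives $\langle\psi_0,\psi_m\rangle=g_m/\kappa_m$.

Put $\mu_m=\kappa_m^2$ and $r_{jm}=\kappa_m\langle u_j-q_j\psi_0,\psi_m\rangle$. Testing (3) with $\psi_m$ and with $\psi_0$ gives

$$\begin{gathered}\ddot r_{jm}+\lambda_j\mu_m^2r_{jm}=-g_m\ddot q_j,\qquad\ddot q=\Gamma\tau+\beta h,\\ \tau_j=\sum_{m\ge1}g_m\mu_mr_{jm}-3q_j,\qquad u_{j,xt}(1,\cdot)=-\sum_{m\ge1}g_m'\dot r_{jm}+\tfrac32\dot q_j.\end{gathered}\tag{10}$$

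The series in (9) and (10) converge in $L^2_{\rm loc}(dt)$, by the estimates in the proof of Lemma 1. In each case the test functions span a dense subspace of $\mathcal V$, so the modal equations are equivalent to (3). Also, $\kappa_m-\pi m$ converges exponentially fast, to $-\pi/2$ and $\pi/4$ respectively.

Set $\mu_{-m}=-\mu_m$ and

$$z_{jm}=\sigma_j^{-1/2}\dot r_{j|m|}+i\mu_m\sigma_j^{1/2}r_{j|m|},\qquad m\in\mathbb Z\setminus\{0\}.$$

Let $Z=(z_\iota)$ collect these coordinates and the finitely many others, namely $\eta$ or $(q,\dot q)$. The $\ell^2$ norm of $Z$ is equivalent to the norm of $\mathcal H$ or $\mathcal X$; for $\mathcal X$ this is the description of fractional domains in [12]. Both configurations, including a feedback $h=-ky$, take the form

$$\dot Z=i\Omega(t)Z+V(t)Z+\mathsf B\big(\mathsf H(t)\mathsf CZ+f\big).\tag{11}$$

The terms are as follows.

- $(\Omega Z)_{jm}=\mu_m\sigma_jz_{jm}$ and $(VZ)_{jm}=-\dfrac{\dot\sigma_j}{2\sigma_j}z_{j,-m}$. Both vanish on the other coordinates.
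- $\mathsf B$ has finitely many columns and $\mathsf C$ has finitely many rows. Each is a fixed bounded sequence.
- $\mathsf H(t)$ is a finite matrix depending continuously on $\Lambda(t)$ and on the constant data.

An external input $h$ enters as $f=\mathsf H_0(t)h$, with $\mathsf H_0$ of the same type as $\mathsf H$. After adding a zero column to $\mathsf B$, we may assume that $y$ is a component of $\mathsf{HC}Z$.

Let $d_\iota(t)$ be the diagonal entries of $\mathsf{BH}(t)\mathsf C$. Since

$$\dot r_{jm}=\tfrac12\sigma_j^{1/2}(z_{jm}+z_{j,-m}),\qquad \mu_mr_{jm}=\tfrac1{2i}\sigma_j^{-1/2}(z_{jm}-z_{j,-m}),$$

we find

$$d_{jm}=\begin{cases}-2\lambda_jA_{jj}&\text{for (4)},\\[2pt] i\operatorname{sgn}(m)\dfrac{g_{|m|}^2\Gamma_{jj}}{2\sigma_j}-k\beta_jc_j\dfrac{g_{|m|}g'_{|m|}}2&\text{for (6) with }h=-ky.\end{cases}\tag{12}$$

## 3. Exponential stabilization

### 3.1 Decoupling at high frequency

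Fix $J=[t_0,t_1]$ and let $\theta_j(t)=\int_{t_0}^t\sigma_j$. Put $\vartheta_{jm}=\mu_m\theta_j$, and $\vartheta_\iota=0$ for the other coordinates. The operator $E(t)=\operatorname{diag}(e^{i\vartheta_\iota(t)})$ is unitary, and we abbreviate $E=E(t_1)$. Let $U$ be the map $Z(t_0)\mapsto Z(t_1)$ for (11) with $f=0$.

By a *convergent sequence of data* we mean $\Lambda^\nu\to\Lambda$ in $W^{1,1}(J)$ and $\mathsf H^\nu\to\mathsf H$ uniformly. The $\Lambda^\nu$ are never assumed to be nonresonant.

**Claim 1.** *Let $\Lambda$ be nonresonant on $J$. Then*

$$E^{-1}U-\operatorname{diag}\Big(\exp\int_Jd_\iota\,dt\Big)$$

*is compact. Moreover, $(E^\nu)^{-1}U^\nu\to E^{-1}U$ in operator norm along every sequence of data converging to $(\Lambda,\mathsf H)$.*

The proof uses two lemmas. The first gives well-posedness, by the usual feedback construction [21], and a product formula. The second identifies the factors in that formula.

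Write $V=V_1V_2$, where $V_2$ is diagonal with entries $|\dot\sigma_j/2\sigma_j|^{1/2}$, and $V_1$ carries the other square root, the sign and the exchange $m\leftrightarrow-m$. Define

$$\mathcal C(t)\zeta=(\mathsf{HC}E(t)\zeta,\ V_2E(t)\zeta),\qquad\mathcal B(t)(f,g)=E(t)^{-1}(\mathsf Bf+V_1g).$$

For an interval $I\subset J$, define operators between $\ell^2$ and square integrable signals on $I$ by

$$\Psi_I\zeta=\mathcal C(\cdot)\zeta,\qquad\Phi_Ie=\int_I\mathcal B e\,ds,\qquad(\mathcal T_Ie)(t)=\mathcal C(t)\int_{s\in I,\ s<t}\mathcal Be\,ds.$$

**Lemma 1.** *For every $\Lambda$, system (11) has a unique solution with $Z\in C(J;\ell^2)$ and $\mathsf CZ\in L^2(J)$, given $Z(t_0)\in\ell^2$ and $f\in L^2(J)$. The operator $U$ is invertible. Along a convergent sequence of data, the following hold.*

1. *The solution maps and $U^{-1}$ are uniformly bounded.*
2. *The operator $U$, the input map $f\mapsto Z(t_1)$ and the output map $Z(t_0)\mapsto\mathsf{HC}Z$ converge strongly, and so do their adjoints.*
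3. *For partitions $I_1<\dots<I_P$ of $J$ with mesh tending to zero,*
$$(1+\Phi_{I_P}\Psi_{I_P})\cdots(1+\Phi_{I_1}\Psi_{I_1})\longrightarrow E^{-1}U\tag{13}$$
*in operator norm, uniformly along the sequence.*

*Proof.* We first show that, uniformly along the sequence,

$$\|\Psi_I\|+\|\Phi_I\|+\|\mathcal T_I\|\to0\qquad\text{as }|I|\to0.\tag{14}$$

An interval of length $\gamma\ge1$ contains at most $C\gamma^{1/2}$ of the numbers $\mu_m$. Dyadic summation gives

$$\sup_{\omega\in\mathbb R}\sum_m|\gamma+i(\omega-\mu_m)|^{-1}\le C\gamma^{-1/2}.$$

For a bounded sequence $(a_m)$, consider the operator

$$f\mapsto\sum_ma_m\int_{s\in I,\ s<t}e^{i\mu_m(\theta_j(t)-\theta_j(s))}f(s)\,ds.$$

In the variable $\theta_j$ it is a convolution. Conjugating by $e^{-\theta_j/|I|}$ and applying Plancherel's theorem, we see that the series converges strongly on $L^2(I)$ and has norm $O(|I|^{1/2})$. The finitely many other coordinates contribute $O(|I|)$.

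This bounds the block of $\mathcal T_I$ involving $\mathsf B$ and $\mathsf C$. It also bounds the corresponding parts of $\Psi_I\Psi_I^*$ and $\Phi_I^*\Phi_I$, which are built from such operators and their adjoints. The remaining blocks contain $V_1$ or $V_2$. By the inequalities of Minkowski and Cauchy–Schwarz, they are $O(\|V_1\|_{L^2(I)}+\|V_2\|_{L^2(I)})$. Since $V_1^\nu$ and $V_2^\nu$ converge in $L^2(J)$, (14) follows.

Omit the subscript when $I=J$. For a partition $\Pi$, put

$$\mathcal T^\Pi=\sum_{l>l'}\Psi_{I_l}\Phi_{I_{l'}}.$$

Then $\mathcal T-\mathcal T^\Pi$ is block diagonal, with blocks $\mathcal T_{I_l}$. For a fine partition, $1-\mathcal T$ is therefore block triangular with invertible diagonal blocks, and its inverse is uniformly bounded. Also $\mathcal T^\Pi\to\mathcal T$ in norm, uniformly along the sequence.

Set $\zeta(t)=E(t)^{-1}Z(t)$ and $e=\mathcal C\zeta+(f,0)$. Equation (11) is equivalent to

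$$e=\Psi\zeta(t_0)+(f,0)+\mathcal Te,\qquad\zeta(t)=\zeta(t_0)+\Phi_{[t_0,t]}e.$$

This proves existence, uniqueness and the bounds on solutions, and gives

$$E^{-1}U=1+\Phi(1-\mathcal T)^{-1}\Psi.$$

On short intervals the last term has norm at most $1/2$. Composing such intervals shows that $U$ has a uniformly bounded inverse. Replacing $\mathcal T$ by $\mathcal T^\Pi$ and solving one interval at a time gives exactly the product in (13). This proves 1 and 3.

The inverse $(1-\mathcal T^\Pi)^{-1}$ is a polynomial in the nilpotent operator $\mathcal T^\Pi$. So for 2 it suffices to check strong convergence of $E,\Psi_I,\Phi_I$ and their adjoints on dense sets. On finitely supported sequences this is immediate. On step functions it follows by dominated convergence from the uniform bound $\int_{I'}e^{i\mu_m\theta_j^\nu}dt=O(|\mu_m|^{-1})$, valid for every subinterval $I'$. $\diamondsuit$

**Lemma 2.** *Let $\Lambda$ be nonresonant on $I\subset J$, and let*

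$$G_{\iota\iota'}=\int_Ie^{i(\vartheta_{\iota'}-\vartheta_\iota)}dt.$$

*Then $G-|I|$ is compact on $\ell^2$. If $\Lambda^\nu\to\Lambda$ in $W^{1,1}(J)$, then $\|G^\nu-G\|\to0$.*

*Proof.* By the proof of Lemma 1, the $G^\nu$ are bounded, self-adjoint and strongly convergent to $G$. Let $Q_N$ project onto the modes with $|m|\ge N$. It suffices to prove, for every convergent sequence including the constant one, that

$$\lim_{N\to\infty}\limsup_{\nu\to\infty}\|Q_N(G^\nu-|I|)Q_N\|=0.\tag{15}$$

*Step 1: reduction to dyadic blocks.* Within one beam, integration by parts bounds the off-diagonal entries by $C/|\mu_m-\mu_l|$. These bounds are square summable over $m\ne l$, so they do not contribute to (15).

Consider two different beams, labelled 1 and 2. If $ml<0$, or if $|m/l|$ lies outside a sufficiently large compact subset of $(0,\infty)$, then

$$|\mu_m\sigma_1^\nu-\mu_l\sigma_2^\nu|\ge C^{-1}(m^2+l^2).$$

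Integration by parts bounds these entries by $C/(m^2+l^2)$, which is again square summable.

Up to complex conjugation, what remains is a fixed finite sum of block diagonal matrices. Their blocks $G_N^\nu$ have entries

$$\int_Ie^{i(\mu_m\theta_1^\nu-\mu_l\theta_2^\nu)}dt,\qquad N\le m<2N,\quad N'\le l<2N',$$

where $N,N'$ are dyadic and $C^{-1}\le N'/N\le C$. It is therefore enough to show the following. Whenever $\Lambda^\nu\to\Lambda$ and $N=N_\nu\to\infty$, a subsequence of $\|G_N^\nu\|$ tends to zero.

*Step 2: localization in time.* The frequencies in each block are $C^{-1}N$-separated. Ingham's direct inequality gives, for any subinterval $I'$ and any sum over one of the two index ranges,

$$\int_{I'}\Big|\sum a_me^{i\mu_m\theta_j^\nu}\Big|^2dt\le C(|I'|+N^{-1})\sum|a_m|^2.\tag{16}$$

Fix $0\le\chi\in C_c^\infty(-1,1)$ with integral one. For an integer $R\ge1$, write

$$\langle f\rangle_R=\frac1R\int\chi(s/R)f(s)\,ds.$$

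For $t\in I$ at distance at least $R/N$ from $\partial I$, let $G_R^\nu(t)$ have entries

$$\big\langle e^{i(\mu_m\theta_1^\nu-\mu_l\theta_2^\nu)(t+s/N)}\big\rangle_R.$$

Set $G_R^\nu(t)=0$ for the other $t$. By (16),

$$\|G_R^\nu(t)\|\le C,\qquad\Big\|G_N^\nu-\int_IG_R^\nu(t)\,dt\Big\|\le CR/N,\tag{17}$$

with $C$ independent of $R,t,\nu$. The second bound holds because the weights defining the two matrices differ only within $2R/N$ of $\partial I$.

Extend the derivatives $\dot\sigma_j^\nu,\dot\sigma_j$ by zero outside $J$. Continuity of translations in $L^1$ gives

$$\int_I\int_{-R}^R|\dot\sigma_j^\nu(t+s/N)-\dot\sigma_j(t)|\,ds\,dt\to0.$$

Pass to a subsequence along which the inner integral tends to zero for almost every $t$ and all integers $R$. Fix such an interior point $t$ with $W_{12}(t)\notin\pi\mathbb Q$. By (17) and dominated convergence, it remains to prove

$$\lim_{R\to\infty}\limsup_{\nu\to\infty}\|G_R^\nu(t)\|=0.\tag{18}$$

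*Step 3: localization in frequency.* At the chosen point,

$$\theta_j^\nu(t+s/N)=\theta_j^\nu(t)+\sigma_j^\nu(t)\frac sN+\frac{\rho_j^\nu(s)}{N^2},\qquad\rho_j^\nu\to\dot\sigma_j(t)\frac{s^2}2\ \text{ in }W^{2,1}(-R,R).$$

The constant terms multiply $G_R^\nu(t)$ by unitary diagonal matrices and can be discarded. Put $p_m=\mu_m\sigma_1^\nu(t)/N$ and $p_l'=\mu_l\sigma_2^\nu(t)/N$. Both sequences are uniformly separated. The entries become

$$\big\langle e^{i(p_m-p_l')s}\,e^{i(\mu_m\rho_1^\nu-\mu_l\rho_2^\nu)/N^2}\big\rangle_R.$$

The second exponential is bounded in $W^{2,1}(-R,R)$. Two integrations by parts therefore bound the entries by $C_{R,t}|p_m-p_l'|^{-2}$.

Cut the real line into intervals of length $D\geq1$, and group the indices according to the interval containing $p_m$ or $p_l'$. By Schur's test, the entries joining groups that are neither equal nor adjacent form a matrix of norm at most $C_{R,t}/D$. The rest has norm at most three times the largest norm of a block joining equal or adjacent groups. Each such block has $O(D)$ rows and columns.

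Consider any sequence of these blocks, with first indices $m_0,l_0$. Along a subsequence their size is constant, and

$$\kappa_{m_0}/N\to\alpha_1\in[\pi,2\pi],\qquad\kappa_{l_0}/N\to\alpha_2,\qquad p_{m_0}-p'_{l_0}\to\xi.$$

From now on, $\sigma_j$ and $\dot\sigma_j$ are evaluated at $t$. Since $|p_{m_0}-p'_{l_0}|\le2D$, we have $\alpha_1^2\sigma_1=\alpha_2^2\sigma_2$. For fixed $a$,

$$p_{m_0+a}-p_{m_0}\to2\pi\alpha_1\sigma_1a,\qquad p'_{l_0+a}-p'_{l_0}\to2\pi\alpha_2\sigma_2a.$$

Thus the blocks converge entrywise. On unit vectors, the sesquilinear form of the limit is

$$S=\big\langle e^{i\xi s}P_1(s)\;e^{i\gamma s^2/2}\,\overline{P_2(s)}\big\rangle_R,\qquad\gamma=\alpha_1^2\dot\sigma_1-\alpha_2^2\dot\sigma_2.$$

Here $P_j$ is a trigonometric polynomial of mean square one and period $T_j=1/(\alpha_j\sigma_j)$. These periods lie in a fixed compact subset of $(0,\infty)$. The decisive identity is

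$$\gamma T_1T_2=\frac1{\sqrt{\sigma_1\sigma_2}}\Big(\frac{\dot\sigma_1}{\sigma_1}-\frac{\dot\sigma_2}{\sigma_2}\Big)=2W_{12}(t).\tag{19}$$

Its right-hand side does not depend on the block.

*Step 4: averaging over translations.* We use van der Corput's differencing argument. If $\sup_a\int_a^{a+1}|f|\le C$, then

$$|\langle f(\cdot+s_0)\rangle_R-\langle f\rangle_R|\le C'|s_0|/R\qquad\text{for }|s_0|\le R.\tag{20}$$

Let $f_1=e^{i\xi s}P_1$ and $f_2=e^{i\gamma s^2/2}\overline{P_2}$. Translation by $T_1$ multiplies $f_1$ by a unimodular constant. Fix an integer $L$, average $S$ over the translations $aT_1$ with $0\le a<L$, and apply Cauchy–Schwarz. For large $R$ this gives

$$|S|\le C\Big(L^{-2}\sum_{0\le a,a'<L}|\langle f_{aa'}\rangle_R|\Big)^{1/2}+\frac{CL}R,\qquad f_{aa'}=f_2(\cdot+aT_1)\,\overline{f_2(\cdot+a'T_1)}.$$

By (19),

$$f_{aa'}(s+T_2)=e^{2i(a-a')W_{12}(t)}f_{aa'}(s).$$

For $a\ne a'$, the factor differs from one because $W_{12}(t)\notin\pi\mathbb Q$. Hence (20) gives $|\langle f_{aa'}\rangle_R|\le C_{L,t}/R$. The $L$ diagonal terms are bounded. Therefore

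$$|S|\le CL^{-1/2}+C_{L,t}R^{-1/2},$$

uniformly in $D,\xi,P_1,P_2$. Combining this with Step 3,

$$\limsup_{\nu\to\infty}\|G_R^\nu(t)\|\le3CL^{-1/2}+3C_{L,t}R^{-1/2}+C_{R,t}/D.$$

Let $D\to\infty$, then $R\to\infty$, and finally $L\to\infty$. This proves (18). $\diamondsuit$

*Proof of Claim 1.* For $I\subset J$,

$$\Phi_I\Psi_I=\int_IE(t)^{-1}\mathsf{BH}(t)\mathsf CE(t)\,dt+\int_IE(t)^{-1}V(t)E(t)\,dt.$$

The first term has norm at most $C\|\mathsf H\|_\infty$. If $\mathsf H$ is a step function, it is a finite sum of matrices from Lemma 2, multiplied on both sides by bounded diagonal matrices. By uniform approximation, it equals $\operatorname{diag}(\int_Id_\iota)$ plus a compact operator, and it converges in norm along the sequence of data.

The second term has at most one entry in each row and column, namely

$$-\int_I\frac{\dot\sigma_j}{2\sigma_j}e^{-2i\mu_m\theta_j}dt.$$

Approximating $\dot\sigma_j/\sigma_j$ in $L^1$ by step functions shows that these entries tend to zero as $|m|\to\infty$, uniformly along the sequence. So this term is compact and converges in norm.

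Each product in (13) therefore converges in norm along the sequence. Modulo compact operators it equals $\operatorname{diag}\prod_l(1+\int_{I_l}d_\iota)$. Since the $d_\iota$ are uniformly bounded, this tends in norm to $\operatorname{diag}(\exp\int_Jd_\iota)$ as the mesh tends to zero. Both assertions follow from the uniformity in (13). $\diamondsuit$

**Remark 2.** In Lemma 2 it would not suffice to assume $W_{12}\ne0$. Suppose that $\Lambda$ is smooth and $W_{12}\equiv\pi a/a'$, with nonzero integers $a,a'$. The phase $\kappa^2\theta_1-\kappa'^2\theta_2$ is stationary where $\kappa'/\kappa=(\sigma_1/\sigma_2)^{1/2}$, and the time derivative of this last function is $\sigma_1W_{12}$. The critical value therefore has mixed derivative $2/W_{12}$ in $(\kappa,\kappa')$.

Up to functions of $m$ or $l$ alone, the stationary phase of the $(l,m)$ entry is thus $2\pi a'ml/a+o(1)$, and its amplitude is of order $1/N$. Restricting $m$ to multiples of $a$ gives submatrices with both dimensions of order $N$ and norms bounded below. So $G-|I|$ is not compact.

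For $\Lambda\in\mathcal S_T$, the operator $U$ on $[0,T]$ is the monodromy operator, and its eigenvalues are the Floquet multipliers. Write $r_{\rm ess}$ for its essential spectral radius.

**Theorem 1.** *Let $\Lambda\in\mathcal S_T$ be nonresonant.*

*(a) Under the feedback (4), for every $K$ and every invertible $B$,*

$$r_{\rm ess}=\exp\Big(-2\min_j\Big[(BM)_{jj}\int_0^T\lambda_j\,dt\Big]\Big).$$

*The closed loop is exponentially stable in $\mathcal H$ if and only if $(BM)_{jj}>0$ for all $j$ and no Floquet multiplier has modulus at least one.*

*(b) Under (6) with the static feedback $h=-ky$, $k\ge0$, the monodromy operator on $\mathcal X$ satisfies*

$$r_{\rm ess}=\exp\big(-kT\min_j\beta_jc_j\big).$$

*In both cases, the spectrum outside any disc of radius greater than $r_{\rm ess}$ consists of finitely many multipliers of finite multiplicity. Exponential stability implies robust stability with some positive rate.*

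*Proof.* By Claim 1, $U$ is a compact perturbation of a diagonal operator whose entries have moduli $\exp\int_0^T\operatorname{Re}d_\iota$. The formulas follow from (12), and the description of the spectrum follows from Fredholm theory. Exponential stability means that the spectral radius of $U$ is less than one, which gives the criterion in (a).

If the loop is exponentially stable, choose $p$ with $\|U^p\|<1$. Apply Claim 1 on $[0,pT]$. Since $E$ is unitary, the norm of the evolution operator over this interval stays below a fixed number less than one for all nearby data. Apply this bound on successive intervals of length $pT$, and use Lemma 1 within each of them. $\diamondsuit$

### 3.2 Stabilization by one actuator

We first record the obstruction for constant stiffness. Let $Y_2,Y_3$ solve $Y''''+\xi Y=0$ with $Y_i^{(l)}(0)=\delta_{il}$ for $0\le l\le3$, and put

$$\varphi(\cdot,\xi)=Y_3''(1)Y_2-Y_2''(1)Y_3.$$

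For $\xi=-\kappa^4$, the boundary values $a_l(\xi)=\varphi^{(l)}(1,\xi)$ are

$$a_0=\frac{\sin\kappa\cosh\kappa-\cos\kappa\sinh\kappa}{2\kappa^3},\qquad a_1=\frac{\sin\kappa\sinh\kappa}{2\kappa^2},\qquad a_3=-\frac{1+\cos\kappa\cosh\kappa}2.$$

Clearly $a_0$ and $a_1$ have no common zero. Neither do $a_0$ and $a_3$. At a common zero one would have $\tanh^2\kappa=\tan^2\kappa=\sinh^2\kappa$, which forces $\kappa=0$, whereas $a_3(0)=-1$.

In particular $\varphi\ne0$, so $\varphi$ spans the solutions with $Y(0)=Y'(0)=Y''(1)=0$. For constant $\Lambda$, the characteristic matrix of the plant is

$$\Xi(s)=s^2\operatorname{diag}a_0(\xi_j)-\Gamma\operatorname{diag}a_3(\xi_j),\qquad\xi_j=s^2/\lambda_j.$$

Note that $\Xi(0)=\Gamma$ is invertible.

**Proposition 1.** *Suppose that $w\in L^2_{\rm loc}$ is confined to a proper subspace of $\mathbb R^n$. For a dense set of constant matrices $\Lambda$, some initial state cannot be made to tend to zero in $\mathcal X$ by any such input. Hence no plant with constant stiffness is robustly stabilizable in $\mathcal X$ with fewer than $n$ actuators.*

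*Proof.* Choose a real $p\ne0$ such that $p^TM^{-1}w=0$ on the subspace. Fix $\Lambda^0$ and a large $\omega$. Regarded as a function of real $\kappa$, $a_0$ has opposite signs at consecutive large zeros of $a_3$. So the equation

$$\omega^2p_ja_0+(\Gamma^Tp)_ja_3=0$$

has a root $\kappa^{(j)}$ within $2\pi$ of $(\omega^2/\lambda_j^0)^{1/4}$. Put $\lambda_j=\omega^2/(\kappa^{(j)})^4$. Then $\Lambda\to\Lambda^0$ as $\omega\to\infty$.

By this equation, some multiple $\Theta_j$ of $\varphi(\cdot,-\omega^2/\lambda_j)$ satisfies $\Theta_j(1)=(\Gamma^Tp)_j$ and $\Theta_j'''(1)=-\omega^2p_j$. Define the nonzero functional

$$Q=p^Tq+\sum_j\lambda_j^{-1}\int_0^1u_j\Theta_j\,dx.$$

Testing (3) with $\Theta_j$ and using (2) gives $\ddot Q=-\omega^2Q$, whatever the input. $\diamondsuit$

Call $c$ *compatible* with $b$ if $\beta_jc_j>0$ for all $j$.

**Theorem 2.** *Let $n,M,F$ be arbitrary as in Section 2, and suppose that $\beta=M^{-1}b$ has no zero entry.*

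*(a) For almost every pair consisting of a constant stiffness $\Lambda_*$ and a compatible $c$, the following holds. Let $T>0$, and let $\Lambda\in\mathcal S_T$ equal $\Lambda_*$ in a neighbourhood of $t=0$ and be nonresonant on some interval. Then for every $\delta>0$ there is a controller (7) that makes the closed loop robustly stable in $\mathcal X$ with rate $\delta$.*

*(b) For almost every compatible $c$ and all $T,\delta>0$, the stiffnesses admitting such a controller form an open and dense subset of $\mathcal S_T$.*

*(c) For every $T>0$ and all $\Lambda$ in an open and dense subset of $\mathcal S_T$, the plant is exactly controllable in $\mathcal X$ on $[0,T]$ by the scalar input $h\in L^2(0,T)$.*

*Conversely, if some $\beta_j$ vanishes, no controller (7) is robustly stabilizing, for any $c$ and any $\Lambda\in\mathcal S_T$.*

Claim 1 takes care of the high frequencies. The next lemma supplies what is needed to remove the compact remainder.

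**Lemma 3.** *Suppose that $\beta$ has no zero entry. For almost every $(\Lambda_*,c)$, the plant (6) with constant stiffness $\Lambda_*$ has the following properties on every interval of positive length. The input map has dense range in $\mathcal X$, and the map from the initial state to $y$, with $h=0$, is injective.*

*Proof.* *Step 1.* We show that for almost every $\Lambda_*$,

$$p^T\Xi(s)=0\ \text{ and }\ p^T\beta=0\quad\Longrightarrow\quad p=0,\qquad\text{for all }s\in\mathbb C.\tag{21}$$

Suppose that $p\ne0$ violates (21), and let $S$ be its support. Then $s\ne0$ and $|S|\ge2$. Normalize one entry of $p$ to be one. The pair $(s,p)$ then lies in an open subset of a complex affine space of dimension $|S|-1$.

For $j\in S$ we have $a_3(\xi_j)\ne0$, because $a_0$ and $a_3$ have no common zero. Thus

$$\frac{a_0}{a_3}(\xi_j)=\frac{(\Gamma^Tp)_j}{s^2p_j}.$$

Either $\xi_j$ is one of the countably many critical points of $a_0/a_3$, or it is obtained from the right-hand side by one of countably many holomorphic local inverses. So $(\lambda_j)_{j\in S}=(s^2/\xi_j)_{j\in S}$ lies in a countable union of holomorphic images of open subsets of $\mathbb C^{|S|-1}$.

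Stratification by rank covers these images by countably many complex submanifolds of positive codimension [4]. Each lies locally in the zero set of a nonzero holomorphic function, and so meets $\mathbb R^{|S|}$ in a null set. This proves (21).

*Step 2.* The eigenfunctions of the plant are $v=(\alpha_j\varphi(\cdot,\xi_j))_j$, with $\Xi(s)\alpha=0$ and $\alpha\ne0$. We show that for almost every $(\Lambda_*,c)$,

$$c^Tv'(1)\ne0\qquad\text{for every eigenfunction }v.\tag{22}$$

Suppose that $v'(1)=0$, and let $S$ be the support of $\alpha$. For $j\in S$, $\xi_j$ is one of the countably many zeros of $a_1$, so $\xi_j\neq0$ and $a_0(\xi_j)\ne0$. The $S\times S$ block of $\Xi(s)$ is singular. This confines $s^2$ to a countable set independent of $\Lambda_*$, and hence also $\lambda_j=s^2/\xi_j$. So $v'(1)\neq0$ outside a null set of stiffnesses.

By (21), $\ker\Xi(s)$ has dimension at most one. There are thus only countably many eigenfunctions up to scaling, and each excludes a proper subspace of vectors $c$. The set of pairs violating (22) is $\sigma$-compact, so Fubini's theorem shows that it is null.

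*Step 3.* Assume (21) and (22). Let $\mathcal E$ be the class of quotients of entire functions of order at most $1/2$. We use two classical consequences of the Phragmén–Lindelöf principle [15].

- A function in $\mathcal E$ that decays exponentially as $s\to+\infty$ is zero.
- A function in $\mathcal E$ that has no poles and is bounded on a vertical line is constant.

By Lemma 1 and time invariance, states, outputs and input maps grow at most exponentially. The Laplace transforms below are therefore bounded on a right half-plane and tend to zero as $s\to+\infty$.

*Injectivity.* Let $h=0$ and $y=0$ on $(0,t_*)$, with initial state $(u_0,v_0)$. The Laplace transform $\hat u$ satisfies the three homogeneous boundary conditions and

$$s^2\hat u+\Lambda_*\hat u''''=su_0+v_0,\qquad s^2\hat u(1)-\Gamma\hat u'''(1)=su_0(1)+v_0(1).$$

This problem is uniquely solvable at $s=0$. By variation of constants and Cramer's rule, $\hat u$ is meromorphic with values in $H^4$, and every continuous linear functional of it belongs to $\mathcal E$.

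The function $\hat y=c^T(s\hat u'(1)-u_0'(1))$ decays exponentially, so it vanishes identically. At a pole of $\hat u$, the leading Laurent coefficient would be an eigenfunction violating (22). Hence $\hat u$ has no poles, and it is zero by the second fact above. Thus $(u_0,v_0)=0$.

*Dense range.* Let $\mathcal L\in\mathcal X^*$ annihilate the states reachable in time $t_*$. Temporarily allow $n$ inputs, writing $\ddot q=\Gamma\tau+f$. For zero initial state,

$$\mathcal L(u(t),u_t(t))=\int_0^tg(t-t')^Tf(t')\,dt',$$

where $g$ belongs to an exponentially weighted $L^2$ space. By assumption, $\beta^Tg=0$ on $(0,t_*)$. Taking Laplace transforms, with $e_j$ the coordinate vectors of $\mathbb R^n$, gives

$$(\hat g(s)^T\Xi(s))_j=\mathcal L\big(\varphi(\cdot,\xi_j)e_j,\ s\varphi(\cdot,\xi_j)e_j\big).\tag{23}$$

The right-hand side is entire of order at most $1/2$. So the components of $\hat g$ belong to $\mathcal E$, and $\beta^T\hat g\equiv0$. At a pole of $\hat g$, the leading coefficient would violate (21). Hence $\hat g\equiv0$.

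The even and odd parts of (23) now show that $\mathcal L$ annihilates $(\varphi(\cdot,\xi)e_j,0)$ and $(0,\varphi(\cdot,\xi)e_j)$ for all $\xi$. The values $\xi=0$ and $\xi=-\kappa_m^4$ give nonzero multiples of $\psi_0$ and $\psi_m$. Therefore $\mathcal L=0$. $\diamondsuit$

*Proof of Theorem 2.* (a) Take $(\Lambda_*,c)$ as in Lemma 3. Choose $J_1=[0,t_*]$ and $J_3=[T-t_*,T]$ on which $\Lambda=\Lambda_*$. Choose an interval $J_2$ between them on which $\Lambda$ is nonresonant.

Let $\mathcal O$ be the output map on $J_1$ and $\mathcal R$ the input map on $J_3$. Let $U_-$ and $U_+$ be the uncontrolled evolution operators over the parts of $[0,T]$ before and after $J_2$. Let $U_k$ be the evolution operator on $J_2$ with $h=-ky$. Under (7), the map $Z(0)\mapsto Z(T)$ is

$$\mathcal M=U_+U_kU_-+\mathcal R\mathcal F\mathcal O,$$

where $\mathcal F:L^2(J_1)\to L^2(J_3)$ can be any finite-rank operator.

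By Lemma 1, $\|U_+\|\|U_-\|\le C_0$ in a neighbourhood of the given data, with $C_0$ independent of $k$. By Claim 1 and (12),

$$U_k=E(\Delta+\mathcal K),\qquad\|\Delta\|=\exp\big(-k|J_2|\min_j\beta_jc_j\big),$$

with $\mathcal K$ compact. Here $\Delta$ is the diagonal operator of Claim 1, with $g_m,g_m'$ replaced by $\sqrt2$ and the finitely many other entries replaced by zero.

Choose $k$ so that $C_0\|\Delta\|<e^{-\delta T}/3$. By Lemma 3, $\mathcal R$ and $\mathcal O^*$ have dense ranges. So operators of the form $\mathcal R\mathcal F\mathcal O$ approximate every rank-one operator in norm, and hence every compact operator. Choose $\mathcal F$ with

$$\|U_+E\mathcal KU_-+\mathcal R\mathcal F\mathcal O\|<e^{-\delta T}/3.\tag{24}$$

All the given operators preserve real states, so $\mathcal F$ can be taken real.

Now fix $k$ and $\mathcal F$, and let perturbed data converge to the given data. The continuity assertion of Claim 1 gives

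$$\mathcal M^\nu=U_+^\nu E^\nu\Delta U_-^\nu+\big[U_+^\nu E^\nu\mathcal KU_-^\nu+\mathcal R^\nu\mathcal F\mathcal O^\nu\big]+o(1)$$

in operator norm. The first term has norm at most $C_0\|\Delta\|$. In the bracket, $\mathcal K$ and $\mathcal F$ are compact, while the other factors and their adjoints converge strongly. So the bracket converges in norm to the operator in (24).

Thus $\|\mathcal M\|\le e^{-\delta T}$ throughout a neighbourhood of the given data. Applying this in each period, and Lemma 1 within periods, proves (a).

(b) Openness follows from the definition of robust stability. By Fubini's theorem, for almost every compatible $c$, part (a) applies to almost every $\Lambda_*$. Approximate a given element of $\mathcal S_T$ by an analytic $\Lambda$ with no constant ratio. After adding a small constant diagonal matrix, we may assume that (a) applies to $\Lambda_*=\Lambda(0)$.

Multiply $\Lambda-\Lambda_*$ by a periodic cutoff that vanishes within $\varepsilon$ of $T\mathbb Z$, equals one beyond distance $2\varepsilon$, and has derivative $O(1/\varepsilon)$. This changes $\Lambda$ by $O(\varepsilon)$ in $W^{1,1}$, and the new stiffness satisfies the hypotheses of (a).

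(c) Take $\Lambda$ in the dense set just constructed. Let $U$ and $\mathcal R_T$ be the uncontrolled evolution operator and the input map on $[0,T]$. The input produced by (7) is $\mathcal GZ(0)$ for a bounded operator $\mathcal G$, so $\mathcal M=U+\mathcal R_T\mathcal G$.

For large $\delta$, the proof of (a) gives $\|\mathcal M\|\|U^{-1}\|<1$ in a neighbourhood of $\Lambda$. There $\mathcal R_T\mathcal G=\mathcal M-U$ is invertible, so $\mathcal R_T$ is onto.

*Converse.* Suppose that $\beta_j=0$. Nonresonant stiffnesses are dense, so it suffices to exclude exponential stability for them. Let $P_j$ project onto the modes of beam $j$, and work on $[0,pT]$. By the proof of Lemma 1, $E^{-1}\mathcal R_{pT}$ is the norm limit of the maps

$$h\mapsto\sum_l\Big[\prod_{l'>l}(1+\Phi_{I_{l'}}\Psi_{I_{l'}})\Big]\Phi_{I_l}(\mathsf H_0h,0).$$

The ordered products are diagonal modulo compact operators, and $P_j\mathsf{BH}_0=0$. Hence $P_j\mathcal R_{pT}$ is compact.

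By Claim 1 and (12) with $k=0$, $P_jU$ has essential norm one. Therefore $\|U+\mathcal R_{pT}\mathcal G\|\ge1$ for every bounded $\mathcal G$ and every $p$. This rules out exponential stability. $\diamondsuit$

## 4. Examples

**An arbitrarily small modulation changes the essential spectrum.** Take $n=2$, $M=K=I$, and

$$B=\begin{bmatrix}1&2\\2&1\end{bmatrix},\qquad F=B^{-1}.$$

Then (5) reads $\tau=B\dot q+\eta$, $\dot\eta=-\eta$. For $\Lambda=I$, the solutions with $u_1=-u_2$ and $\eta=0$ satisfy $\tau=-\dot q$. This is the time reversal of the exponentially stable cantilever of [3]. All nonzero solutions in this infinite-dimensional subspace grow exponentially.

Now take $\lambda_1=1+\varepsilon\sin(2\pi t/T)$ and $\lambda_2=1$. Theorem 1 gives $r_{\rm ess}=e^{-2T}$ for every $0<\varepsilon<1$. At most finitely many unstable Floquet modes remain.

**The plant of [7] with one actuator.** The data are

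$$\Lambda^0=\operatorname{diag}(15,10),\qquad M=\operatorname{diag}(0.1,0.3),\qquad F=\begin{bmatrix}2&0.4\\-0.8&1\end{bmatrix}.$$

Let $b=(1,1)^T$ and $c=(0.1,0.3)^T$, so that $\beta_1c_1=\beta_2c_2=1$. By Proposition 1, this actuator cannot robustly stabilize the plant with constant stiffness. With $\lambda_1=15(1+\varepsilon\sin(2\pi t/T))$, $\lambda_2=10$ and $0<\varepsilon<1$, the single loop $h=-ky$ gives $r_{\rm ess}=e^{-kT}$ for every $k\ge0$.

**Explicit modulations for any $n$.** Let $\varrho\ge0$ be smooth and $T$-periodic, zero near $t=0$, and equal to $\sin^2(\pi t/T)$ near $t=T/2$. Put

$$\lambda_j(t)=\lambda_{*j}\big(1+\varepsilon j\varrho(t)\big).$$

Near $T/2$, each $W_{ij}$ with $i\neq j$ is analytic and nonconstant. So if $M^{-1}b$ has no zero entry, Theorem 2(a) applies for almost every $\Lambda_*$ and compatible $c$, and for all $\varepsilon,T>0$.

## 5. Conclusions

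A nonresonant variation of the stiffnesses decouples the beams up to a compact operator. For periodic variations, this gives an exact stability criterion for the controller of [7] and makes stability robust to small parameter errors. For generic periodic variations, it reduces the number of actuators needed for robust stabilization in $H^3\times H^1$ from at least $n$ to one, provided that this actuator accelerates every tip.

The proofs give no bound on the order of the controller or on the robustness margin. For $n\ge2$, Proposition 1 shows that the single-actuator margin must tend to zero with the size of the modulation. Quantifying this trade-off, and deciding whether Theorem 2 holds for almost every purely sinusoidal modulation, remain open.
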